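# Single-Machine Scheduling with Locally Two-Dimensional Precedence Constraints

Claude

*Autonomous unpublished manuscript*

We study how the integrality gap of the linear ordering relaxation of $1|\text{prec}|\sum w_jC_j$ depends on the precedence order. For a partial order $P$, let $\gamma(P)$ be the worst gap over all processing times and weights, and let $\kappa(P)$ be the least number of jobs that induce a suborder of dimension at least three. We prove that
$$1+\kappa(P)^{-3}\;\le\;\gamma(P)\;\le\;1+10^4/\kappa(P).$$
Thus, the relaxation is always exact if and only if $P$ has dimension at most two, and it is always nearly exact if and only if all small suborders of $P$ have dimension at most two. The upper bound is achieved by a polynomial-time algorithm, and crowns show that its rate $1/\kappa$ is best possible. No such local principle holds in dimension three. Finally, we show that excluding one suborder keeps the gap bounded away from 2 precisely when the comparability graph of that suborder is a forest. This last result is not algorithmic.

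*Key words:* scheduling; linear ordering; integrality gap; vertex cover; partial order; dimension; approximation algorithm

*MSC subject classification:* Primary: 90B35, 90C57; secondary: 06A07, 68W25

## 1. Introduction.

An instance of $1|\text{prec}|\sum w_jC_j$ consists of a set $N$ of jobs, a processing time $p_j>0$ and a weight $w_j\ge0$ for each job, and a strict partial order $P$ on $N$. A schedule is a linear extension of $P$. It is executed on one machine without idle time, and its cost is $\sum_j w_jC_j$, where $C_j$ is the completion time of job $j$. Finding a cheapest schedule is strongly NP-hard (Lawler [17]). Several 2-approximation algorithms are known (Schulz [22], Chudak and Hochbaum [9], Chekuri and Motwani [8], Margot et al. [19]), and Bansal and Khot [4] showed that this factor is optimal under a variant of the unique games conjecture.

The linear ordering relaxation of Potts [21] and its simplification by Chudak and Hochbaum [9] underlie much of this work. Correa and Schulz [10] recognized the latter as the vertex cover relaxation of a graph $G_{CS}(P)$, and proved that this graph is bipartite exactly when $P$ has dimension at most two. Ambühl and Mastrolilli [1] then showed that the two relaxations have the same value and that vertex covers can be converted into schedules. In particular, the relaxation is exact in dimension two. Beyond dimension two, Ambühl et al. [2] obtained the guarantee $2-2/f$ for orders of fractional dimension at most $f$ whose fractional realizer can be sampled efficiently, and Sitters [26] gave an approximation scheme for interval orders. For general orders the integrality gap is 2; see Chekuri and Motwani [8] and Schulz and Uhan [23].

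The characterization of Correa and Schulz concerns the polyhedron, and hence all linear objectives. Scheduling only produces objectives of the product form $p_iw_j$, which might never detect a fractional vertex. We therefore ask which orders make the relaxation exact, or nearly exact, for all processing times and weights. Let OPT and LP be the optimal values of an instance and of its relaxation, and define
$$\gamma(P):=\sup_{p,\;w\neq0}\frac{\mathrm{OPT}}{\mathrm{LP}},\qquad \kappa(P):=\min\{|S|: S\subseteq N\text{ induces an order of dimension at least }3\}.$$
We put $\kappa(P):=\infty$ if $P$ has dimension at most two. Our main result is that the first quantity is governed by the second:
$$1+\kappa(P)^{-3}\;\le\;\gamma(P)\;\le\;1+10^4/\kappa(P).\tag{1}$$

After collecting notation in §2, we prove the lower bound in §3.1. For any processing times, we exhibit weights under which a schedule exceeds LP by a weighted count of the triples that it separates. In §3.2, we show that crowns attain the upper bound up to the constant. The upper bound is proved in §4, by showing that $G_{CS}(P)$ becomes bipartite after removing an $O(1/\kappa)$ fraction of its weight. This yields a polynomial-time $(1+10^4/\kappa)$-approximation algorithm, which needs no representation of the order. We know of no earlier constant guarantee below 2 for the orders with large $\kappa$. The result relies on the structure of $G_{CS}(P)$, since arbitrary graphs of large girth can have vertex cover gap close to 2. In §5, we show that orders whose small suborders have dimension at most three can have gap close to 2, and we determine which single excluded suborders prevent this. We have not optimized the constant in (1), and we do not determine the correct exponent for each individual order.

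The structural work closest to §4 is that of Bożyk et al. [5]. They showed that connected bipartite graphs with no small obstruction to being a permutation graph embed in a cylinder or a Möbius strip, and they asked for the structure in the nonbipartite case. We obtain no such embedding, but our decomposition applies to orders of any height. It uses the layering idea of Baker [3] and Klein et al. [16], together with a quantitative form of Gallai's theory of transitive orientations [12].

## 2. Definitions and preliminaries.

We write $i\prec j$ for $(i,j)\in P$, and $i\preceq j$ if $i\prec j$ or $i=j$. We write $i\parallel j$ if $i$ and $j$ are distinct and incomparable. The sets of predecessors and successors of $j$ are $\mathrm{pred}(j)$ and $\mathrm{succ}(j)$. For $S\subseteq N$, let $p(S):=\sum_{j\in S}p_j$ and $w(S):=\sum_{j\in S}w_j$. Suborders are always induced. The relaxation has a variable $\delta_{ij}\ge0$ for all distinct $i,j\in N$, which in a schedule indicates that $i$ comes before $j$:

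$$
\begin{aligned}
[\text{CH-LP}]\qquad \min\quad&\sum_{j}p_jw_j+\sum_{i\ne j}p_iw_j\delta_{ij}\\
\text{s.t.}\quad&\delta_{ij}+\delta_{ji}=1&&\text{for all } i\ne j,\\
&\delta_{ij}=1&&\text{for all } i\prec j,\\
&\delta_{ik}+\delta_{kj}\ge1&&\text{for all } i\prec j,\ k\notin\{i,j\}.
\end{aligned}
$$

The objective is the sum of the *fixed cost* $\sum_{i\preceq j}p_iw_j$ and the *variable cost* $\sum_{i\parallel j}p_iw_j\delta_{ij}$. The *center* $\delta^\circ$ is the feasible solution with $\delta^\circ_{ij}=1/2$ whenever $i\parallel j$. Both OPT and LP are continuous in $(p,w)$, so we may use zero processing times in lower bounds on $\gamma(P)$.

The *dimension* of $P$ is the least number of linear extensions whose intersection is $P$. A linear extension *separates* the triple $(i,j,k)$ if $i\prec j$, $k$ is incomparable to both, and $k$ is placed between them. It is *nonseparating* if it separates no triple.

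**Theorem 2.1** (Dushnik and Miller [11]). *An order has dimension at most two if and only if it has a nonseparating linear extension. In that case, its comparability graph is the incomparability graph of another order.*

The graph $G_{CS}(P)$ has a node $(a,b)$ of weight $p_aw_b$ for each ordered pair with $a\parallel b$. Nodes $(a,b)$ and $(b',a')$ are adjacent if $a\preceq a'$ and $b'\preceq b$.

**Theorem 2.2** (Correa and Schulz [10], Ambühl and Mastrolilli [1]).

(i) *The minimum variable cost in* [CH-LP] *equals the minimum weight of a fractional vertex cover of $G_{CS}(P)$.*

(ii) *Any vertex cover of $G_{CS}(P)$ can be converted in polynomial time into a schedule whose variable cost is at most the weight of the cover.*

(iii) *$G_{CS}(P)$ is bipartite if and only if $P$ has dimension at most two.*

A half-integral optimal fractional vertex cover can be found in polynomial time (Nemhauser and Trotter [20]). It follows that $\gamma(P)\le2$ for all $P$, and that $\gamma(P)=1$ in dimension at most two.

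## 3. Lower bounds.

### 3.1. An objective that counts separations.

**Theorem 3.1.** *Given $P$ and $p$, define the positive weights*
$$w_j:=p_j\big(p(N)+p(\mathrm{pred}(j))-p(\mathrm{succ}(j))\big).$$
*Then $\delta^\circ$ is optimal for* [CH-LP], *and every feasible $\delta$ has objective value*
$$\mathrm{LP}+\sum_{i\prec j,\ k\parallel i,\ k\parallel j}p_ip_jp_k\,(\delta_{ik}+\delta_{kj}-1).\tag{2}$$
*In particular, a schedule costs* LP *plus the sum of $p_ip_jp_k$ over the triples that it separates.*

**Proof.** Let $M_j:=p_j/2+\sum_{i\ne j}p_i\delta_{ij}$. The objective equals $\sum_jw_jM_j$ up to a constant, and $\sum_jp_jM_j=p(N)^2/2$. Hence, up to a constant, it equals
$$\sum_{i\prec j}p_ip_j(M_j-M_i)=\sum_{i\prec j}p_ip_j\Big(\frac{p_i+p_j}{2}+\sum_{k\ne i,j}p_k(\delta_{ik}+\delta_{kj}-1)\Big).$$
Group the inner terms by the set $\{i,j,k\}$. If this set is a chain, it contributes the constant $p_ip_jp_k$. If it contains exactly two comparabilities, let $u,v$ be its two incomparable jobs. The contribution is then $p_ip_jp_k(\delta_{uv}+\delta_{vu})$, which is the same constant. The sets with exactly one comparability give the sum in (2). Every term of that sum is nonnegative, and all terms vanish at $\delta^\circ$. □

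For unit processing times, the expression in the proof is the total distance between comparable jobs. Brightwell and Patel [6] studied the opposite problem of maximizing this distance.

**Corollary 3.1.** *Fix any processing times. Then* OPT = LP *for all weights if and only if $P$ has dimension at most two. Moreover, $\gamma(P)\ge1+\kappa(P)^{-3}$.*

**Proof.** The first claim follows from Theorems 2.1, 2.2 and 3.1. For the second, let $S$ be a set of $\kappa<\infty$ jobs that induces dimension at least three. Give these jobs unit processing times and the weights of Theorem 3.1, computed within $S$. Let all other jobs have $p_j=w_j=0$. The center has value at most $w(S)p(S)=\kappa^3$. Every schedule separates a triple in $S$, and thus costs at least one unit more than the center. □

### 3.2. Crowns.

For $n\ge3$, the *crown* has minimal jobs $a_1,\dots,a_n$ and maximal jobs $b_1,\dots,b_n$, where $b_i$ has the predecessors $a_i$ and $a_{i+1}$, with indices modulo $n$. It has dimension three, and all its proper suborders have dimension at most two (see Kelly [15]). Thus $\kappa=2n$.

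**Proposition 3.1.** *Every crown satisfies $\gamma\ge1+2/(5\kappa)$.*

**Proof.** Let $(p_j,w_j)=(1,0)$ for minimal jobs and $(0,1)$ for maximal jobs. The center has value $n(n+2)/2$. Any $t$ minimal jobs, $1\le t<n$, make at most $t-1$ maximal jobs available. Therefore, $\mathrm{OPT}\ge(2+3+\dots+n)+n=(n^2+3n-2)/2$. The ratio is at least $1+(n-2)/(n^2+2n)\ge1+1/(5n)$. □

## 4. Locally two-dimensional orders.

Let $H$ be the comparability graph of $P$, and let $\bar H$ be its complement. In this section, a *pair* is a set of two incomparable jobs. Its two *orientations* are nodes of $G_{CS}(P)$. Our plan is to delete few pairs so that the remaining ones fall into pieces of small diameter. An odd cycle in such a piece would reveal a small suborder of dimension at least three. Sections 4.1–4.3 prepare the tools, §4.4 gives the decomposition, and §4.5 gives the algorithm.

### 4.1. Slides and splitters.

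A *slide* replaces one job of a pair by a job that is comparable to it and incomparable to the other job. In an oriented pair, the new job takes the position of the old one. Let $\mathrm{sl}(e,e')$ be the least number of slides that lead from the pair $e$ to the pair $e'$, disregarding orientation. A nonseparating linear extension orders the two positions in the same way before and after a slide. Applying Theorem 2.1 to the jobs involved, we obtain:
$$\text{if } m \text{ slides lead from }(a,b)\text{ to }(b,a),\text{ then }\kappa(P)\le m+2.\tag{3}$$

Define a graph $\Gamma$ on the pairs as follows. Distinct pairs $\{a,b\}$ and $\{a',b'\}$ are adjacent if they can be labeled so that

- $a'$ is equal or comparable to $a$, and $b'$ is equal or comparable to $b$; and
- each of $a,a'$ is incomparable to each of $b,b'$.

We then call the orientations $(a,b)$ and $(a',b')$ *parallel*. They are at most two slides apart. If $(a,b)$ and $(b',a')$ are adjacent in $G_{CS}(P)$, then transitivity gives $a\parallel b'$ and $a'\parallel b$. Hence $(a',b')$ is equal or parallel to $(a,b)$.

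A job $v\notin X$ *splits* a set $X\subseteq N$ if it is comparable to some, but not all, jobs of $X$. Let $X^0:=X$, and let $X^{t+1}$ consist of $X^t$ and all jobs that split $X^t$. Put
$$d(X,Y):=\min\{t: Y\subseteq X^t\},$$
which may be infinite. Because $X\subseteq Y$ implies $X^1\subseteq Y^1$, the function $d$ satisfies the triangle inequality. It is not symmetric. However, $d(e,e')\le1$ and $d(e',e)\le1$ for adjacent pairs, and so $d(e,e')\le\mathrm{sl}(e,e')$ for all pairs.

The next lemma is a quantitative version of the relation between implication classes and modules; see Gallai [12] and the triangle lemma in Golumbic [13].

**Lemma 4.1.** *Let $e,e'$ be pairs, and let $t\ge1$.*

(i) *Every job in $e^t$ belongs to a pair that is at most $t$ slides from $e$.*

(ii) *If $x,y,z$ are pairwise incomparable and $z\in\{x,y\}^t$, then $\{x,y\}$ is at most $2t$ slides from $\{z,x\}$ or from $\{z,y\}$.*

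(iii) *If $d(e,e')\le t$ and $d(e',e)\le t$, then $\mathrm{sl}(e,e')\le9t$.*

**Proof.** (i) Let $V_t$ be the union of the pairs within $t$ slides of $e$, and assume inductively that $e^t\subseteq V_t$. A job in $e^{t+1}\setminus V_t$ splits $V_t$. Since consecutive pairs in a sequence of slides share a job, it splits one of these pairs. It therefore lies in $V_{t+1}$.

(ii) By (i), at most $t$ slides lead from $\{x,y\}$ to a pair containing $z$. Before $z$ enters, some job comparable to $z$ must enter. Suppose that this first happens in slide $i$, giving $\{x',y'\}$ with $x'$ comparable to $z$. One more slide gives $\{z,y'\}$. All earlier occupants of the position of $y'$ are incomparable to $z$. We can thus undo the at most $i-1$ slides in that position, with $z$ as the partner. This reaches $\{z,x\}$ or $\{z,y\}$ after at most $2i$ slides in total.

(iii) Let $e'=\{a,b\}$. By (i), there is a pair $\{a,c\}$ with $\mathrm{sl}(e,\{a,c\})\le t$. If $c$ is equal or comparable to $b$, we are done. Otherwise, $a,b,c$ are pairwise incomparable, and
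$$b\in e^t\subseteq\{a,c\}^{2t},\qquad c\in e^t\subseteq\{a,b\}^{2t}.$$
By (ii), each of $\{a,c\}$ and $\{a,b\}$ is within $4t$ slides of the other or of $\{b,c\}$. In every case, $\mathrm{sl}(\{a,c\},\{a,b\})\le8t$. □

### 4.2. Induced paths.

Throughout this subsection, $\kappa(P)\ge10$, and $B$ is an induced subgraph of $H$ or of $\bar H$. Distances are measured in $B$. We use the classical fact that incomparability graphs have no asteroidal triples.

**Lemma 4.2.** *Let $Q$ be an induced path in $B$. Let $R$ be a connected vertex set that meets $Q$ and whose vertices all have distance at least 5 from both ends of $Q$. Then every vertex of $R$ is within distance 2 of $Q$.*

**Proof.** Otherwise, some $z\in R$ has distance exactly 3 from $Q=(q_0,\dots,q_m)$. Let $z,z_2,z_1$ be the first three vertices of a shortest path from $z$ to $Q$. Let $q_i$ and $q_j$ be the first and last neighbors of $z_1$ on $Q$. The distance assumption gives $2\le i\le j\le m-2$. Consider the at most nine jobs
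$$z,\ z_2,\ z_1,\ q_{i-2},\ q_{i-1},\ q_i,\ q_j,\ q_{j+1},\ q_{j+2}.$$
The vertices $z,q_{i-2},q_{j+2}$ are pairwise nonadjacent. Any two of them are joined, through $z_1$ and within these jobs, by a path that avoids the third vertex and all its neighbors.

By Theorem 2.1, the graph induced on these jobs is the incomparability graph of some order. In that order, the three vertices form a chain. A path of incomparabilities from the least to the greatest must contain the middle one or a vertex incomparable to it. This is a contradiction. □

Choose a root in each component of $B$. The *depth* of a vertex is its distance from the root of its component.

**Lemma 4.3.** *Let $W$ be a connected vertex set in $B$ whose depths differ by at most $L-2$. Then any two vertices of $W$ are within distance $2L+11$.*

**Proof.** Let $m$ be the least depth in $W$. If $m\le2$, a walk through the root proves the claim. Otherwise, suppose that $y_0,y_1\in W$ have distance at least $2L+12$. Join them by an induced path $Q$ within $W$. Some $z\in Q$ has distance exactly $L+6$ from $y_0$, and hence at least $L+6$ from $y_1$. Walk from $z$ toward the root until depth $m-3$ is reached. This takes at most $L+1$ steps, so the walk stays at distance at least 5 from $y_0$ and $y_1$. It ends at distance at least 3 from $Q$, contradicting Lemma 4.2. □

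### 4.3. Close pairs and levels.

For a pair $e$, let $A(e)$ be the set of jobs comparable to both of its members. We call $e$ *close* if its two jobs have distance at most 4 in $H-A(e)$, and *distant* otherwise.

**Lemma 4.4.** *Let $e=\{a,b\}$ be a pair.*

(i) *The set $e^t$ contains every job within distance $t$ of $e$ in $H-A(e)$.*

(ii) *If $e$ and $e'$ are adjacent and both are distant, then $A(e)=A(e')$.*

(iii) *If $e$ is close and $s\ge2$, then every job of $e^s$ is within distance $s+4$ of $a$, and of $b$, in each of the induced graphs $H[e^s]$ and $\bar H[e^s]$.*

**Proof.** (i) A job outside $A(e)\cup e^t$ is incomparable to $a$ or to $b$. If it has an $H$-neighbor in $e^t$, it therefore splits $e^t$.

(ii) Let $(a',b')$ be the orientation of $e'$ parallel to $(a,b)$. Suppose that $c\in A(e)\setminus A(e')$. After omitting repetitions, $a',a,c,b,b'$ is a walk in $H-A(e')$. Thus $e'$ is close, a contradiction. The other inclusion is symmetric.

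(iii) A job that splits a set has a neighbor in it in both $H$ and $\bar H$. Moreover, $a$ and $b$ are adjacent in $\bar H$, and by (i) they are joined by an $H$-path of length at most 4 within $e^2$. □

Fix a pair $Y$, and call $\lambda(v):=d(Y,\{v\})$ the *level* of $v$ with respect to $Y$. Suppose that $2\le\lambda(v)<\infty$. Then $v$ does not split $Y^{\lambda(v)-2}$. Hence there is exactly one graph $T\in\{H,\bar H\}$ in which $v$ has no neighbor in $Y^{\lambda(v)-2}$. We call $T$ the *type* of $v$. The following facts are immediate.

(T1) If $v$ has type $T$, then all its $T$-neighbors have level at least $\lambda(v)-1$.

(T2) If $v$ has type $T$, then it has a $T$-neighbor of level exactly $\lambda(v)-1$, because it splits $Y^{\lambda(v)-1}$. We call such a neighbor a *parent* of $v$.

(T3) If $u$ and $v$ have different types and levels at least $t\ge2$, then every job of $Y^{t-2}$ splits $\{u,v\}$.

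Sequences of successive parents are analogous to the pin sequences of Brignall et al. [7].

**Lemma 4.5.** *Let $e$ be a close pair, $s\ge2$, and $s+6\le t:=d(Y,e)<\infty$. Then $Y^{t-s-6}\subseteq e^{s+1}$, or all jobs of $e^s$ have level at least 2 and the same type.*

**Proof.** Let $a\in e$ have level $t$ and type $T$. By Lemma 4.4(iii), every job of $e^s$ is reached from $a$ by a $T$-path of length at most $s+4$ within $e^s$. By (T1), the level drops by at most one in each step that starts at a job of type $T$. So either all jobs on these paths have type $T$, or $e^s$ contains a job of the other type with level at least $t-s-4\ge2$. In the second case, apply (T3) to this job and $a$. □

### 4.4. A structural result.

Fix an integer $L\ge13$. In each component of $\Gamma$, choose a *root pair* $e_0=\{x_1,x_2\}$. For each set $A$ that equals $A(e)$ for some distant pair $e$, fix roots, and hence depths, in $H-A$. For $r\in\{0,\dots,L-1\}$, let $D_r$ consist of the pairs $e$ for which at least one of the following numbers is congruent to $r$ modulo $L$:

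(a) $d(e_0,e)$, $d(e,\{x_1\})$ and $d(e,\{x_2\})$, where $e_0$ is the root pair of the component of $e$;

(b) if $e$ is distant, the depths of its two jobs in $H-A(e)$.

All these numbers are finite and computable in polynomial time. Each pair belongs to at most five of the $L$ sets $D_r$.

**Theorem 4.1.** *If $\kappa(P)\ge10$, then any two pairs $e,e'$ in the same component of $\Gamma-D_r$ satisfy $d(e,e')\le42L$.*

**Proof.** Let $K$ be such a component. Each number in (a) changes by at most one along an edge of $\Gamma$ and avoids a residue class on $K$. It therefore varies by less than $L$ on $K$.

Consider a path of distant pairs in $K$. By Lemma 4.4(ii), its pairs have a common set $A$. Each of the two positions traces a walk in $H-A$ whose depths avoid a residue class, and so differ by at most $L-2$. By Lemmas 4.3 and 4.4(i), $d$ is at most $2L+11$ between any two pairs of the path. This proves the theorem if $K$ has no close pair.

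Otherwise, note that $2L+13\le3L$. On any path in $K$, the value of $d$ between consecutive close pairs is thus at most $3L$ in both directions. The same holds between an end of the path and the nearest close pair on it. It therefore suffices to show that $d(e,e')\le39L$ for every close $e\in K$ and every $e'\in K$. We distinguish two cases.

*Case 1: $d(e,e_0)\le7L$.* Let $t:=d(e_0,e)$, so that $d(e_0,e')\le t+L$. If $t<7L+6$, then $d(e,e')\le15L+6$. Otherwise, apply Lemma 4.5 with $Y=e_0$ and $s=7L$. Since $e^s$ contains jobs of level 0, we obtain $e_0^{\,t-7L-6}\subseteq e^{7L+1}$. Hence $d(e,e')\le(7L+1)+(8L+6)\le16L$.

*Case 2: $d(e,\{x\})>7L$ for some $x\in e_0$.* Write $g(X):=d(X,\{x\})$, and recall that $g$ varies by less than $L$ on $K$. Suppose that $d(e,e')>39L$. We will show that a path from $e$ to $e'$ runs along a long induced path of $H$ or $\bar H$, and that this forces $g$ to vary by at least $L$.

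Levels and types refer to $Y=e$ unless stated otherwise. Let $e=e_1,e_2,\dots,e_m$ be the close pairs on a path from $e$ to $e'$ in $K$, in their order on the path. Put $t_i:=d(e,e_i)$ and $Z_i:=e_i^{3L}$. Then
$$e_{i+1}\subseteq Z_i,\qquad t_1=0,\qquad t_{i+1}\le t_i+3L,\qquad t_m>36L.$$
Let $h$ be the least index such that $t_i\ge12L$ for all $i\ge h$. Then $t_h<15L$.

*Step 1: All jobs in the sets $e_i^{5L}$, $i\ge h$, have the same type.* Apply Lemma 4.5 to $e_i$ with $s=5L$. Its first alternative would give
$$g(e_i)\le5L+1+\max\{0,\ g(e)-(t_i-5L-6)\}\le\max\{5L+1,\ g(e)-2L+7\}\le g(e)-L,$$
which is impossible. Thus each of these sets has a single type. Consecutive sets intersect, so they have a common type $T$.

Let $B$ be the subgraph of $T$ induced by all jobs of type $T$. By (T1), adjacent vertices of $B$ differ in level by at most one. By Lemma 4.4(iii), the set $W:=Z_h\cup\dots\cup Z_m$ is connected in $B$. Choose $y_0\in e_h$ of level $t_h$ and $y_1\in e_m$ of level $t_m$. Let $Q$ be an induced path of $B$ from $y_0$ to $y_1$ within $W$.

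*Step 2: Every job $u$ with $16L\le\lambda(u)\le t_m-2$ has type $T$.* Suppose that $u$ has the other type. Then $u\notin W$, and $u$ is $T$-adjacent to $y_0$ by the definition of its type. It is not $T$-adjacent to $y_1$, by (T1). So $u$ splits $W$. As consecutive sets $Z_i$ intersect, $u$ splits one of them. Then $u\in e_i^{3L+1}$ for some $i\ge h$, contradicting Step 1.

*Step 3: There are an index $i\ge h$ and an edge $\{v,v'\}$ of $B$ such that $g(\{v,v'\})\le g(e_i)-5L$, the level of $v$ lies in $[17L,35L]$, and $v$ is within $B$-distance 2 of $Q$.* Take $q\in Q$ of level $26L$ and an index $i\ge h$ with $q\in Z_i$. Let $R:=e_i^{5L}$. By Lemma 4.4(iii), $R$ is connected in $B$ and lies within distance $8L+8\le9L$ of $q$. Its levels thus lie in $[17L,35L]$, so its vertices have distance at least 5 from $y_0$ and $y_1$. By Lemma 4.2, all of $R$ is within distance 2 of $Q$.

For the rest of this step, take levels with respect to $e_i$. The job $x$ has level $k:=g(e_i)>6L$. Following parents gives jobs $x=v_k,v_{k-1},\dots,v_{5L+1}$, where $v_\ell$ has level $\ell$. The job $v_{5L+1}$ splits $R$. Since $R$ is connected in $B$, it splits some edge $\{v,v'\}$ of $B[R]$. For $\ell\ge5L+2$, the job $v_\ell$ splits $\{v,v_{\ell-1}\}$ by (T1) and (T2), because $v$ has level at most $\ell-2$. By induction, $v_\ell\in\{v,v'\}^{\ell-5L}$. Taking $\ell=k$ proves the claim.

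*Step 4: Some index $j\ge h$ satisfies $d(e_j,\{v,v'\})\le3L+8$.* Levels again refer to $e$. Let $q'\in Q$ be within $B$-distance 2 of $v$, and let $q'\in Z_\ell$ with $\ell\ge h$. The level of $q'$ lies in $[17L-2,35L+2]$. Let $j\ge\ell$ be the least index for which $e_j^{3L+1}$ contains jobs of different levels. Such an index exists, because consecutive sets intersect and $\lambda(y_1)>\lambda(q')$.

We claim that $q'$ is within $B$-distance 2 of $Z_j$. This is clear if $j=\ell$. Otherwise, the sets $e_\ell^{3L+1},\dots,e_{j-1}^{3L+1}$ all lie on the level of $q'$. Let $u$ be a parent of $q'$; it is a vertex of $B$ by Step 2. It belongs to none of these sets, so it splits none of $Z_\ell,\dots,Z_{j-1}$. Being $T$-adjacent to $q'$, it is $T$-adjacent to all jobs in $Z_\ell\cup\dots\cup Z_{j-1}$. These include the jobs of $e_j$, which proves the claim.

Now consider any set of jobs of type $T$ that meets at least two levels. By (T1) and (T2), it is split by a parent of one of its lowest jobs. We apply this to $e_j^{3L+1}$ and then to $e_j^{3L+2}$, as Step 1 permits. It follows that $e_j^{3L+3}$ contains two vertices of $B$ whose levels differ by at least 3. No vertex of $B$ is adjacent to both. Hence, for $s\ge3L+3$, every vertex of $B$ with a $B$-neighbor in $e_j^s$ belongs to $e_j^{s+1}$. Since $v$ and $v'$ are within $B$-distance 5 of $Z_j$, both belong to $e_j^{3L+8}$.

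Steps 3 and 4 together give
$$g(e_j)\le3L+8+g(e_i)-5L\le g(e_i)-L.$$
This contradicts the fact that $g$ varies by less than $L$ on $K$. □

**Corollary 4.1.** *If $L\ge13$ and $\kappa(P)>756L+4$, then, for every $r$, deleting both orientations of the pairs in $D_r$ makes $G_{CS}(P)$ bipartite.*

**Proof.** Let $K$ be a component of $\Gamma-D_r$, and fix an orientation $(a,b)$ of one of its pairs. By Theorem 4.1 and Lemma 4.1(iii), each pair of $K$ has an orientation that can be reached from $(a,b)$ by at most $378L$ slides. These slides may leave $K$. Select one such orientation for each pair.

If the selected orientations of two adjacent pairs were not parallel, at most $2\cdot378L+2$ slides would lead from $(a,b)$ to $(b,a)$. This is ruled out by (3). So adjacent pairs have parallel selected orientations. By the description of the edges of $G_{CS}(P)$ in §4.1, every remaining edge joins a selected node to an unselected one. □

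In particular, under the same assumptions, $G_{CS}(P)$ has fractional chromatic number at most $2L/(L-5)$.

### 4.5. The algorithm.

We round in the manner of Hochbaum [14].

(a) Compute a half-integral optimal fractional vertex cover of $G_{CS}(P)$. Let $V_1$ and $V_{1/2}$ be the sets of nodes with value 1 and $1/2$.

(b) Let $D$ range over the empty set, the set of all nodes, and the sets of orientations of the pairs in $D_r$, for $13\le L\le|N|$ and $0\le r<L$.

(c) Whenever $G_{CS}(P)-D$ is bipartite, form a vertex cover from $V_1$, $V_{1/2}\cap D$, and the lighter color class of $V_{1/2}\setminus D$.

(d) Convert the lightest cover found into a schedule, using Theorem 2.2(ii).

**Theorem 4.2.** *This algorithm runs in polynomial time. The variable cost of its schedule is at most $1+10^4/\kappa(P)$ times the minimum variable cost in* [CH-LP]. *The same guarantee therefore holds for the weighted sums of completion times and of starting times, and $\gamma(P)\le1+10^4/\kappa(P)$.*

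**Proof.** The running time is clear. Write $c(\cdot)$ for the weight of a set of nodes, and let $c^*:=c(V_1)+c(V_{1/2})/2$. By Theorem 2.2(i), $c^*$ is the minimum variable cost in [CH-LP]. Each set formed in (c) is a vertex cover, because a node of value 0 has all its neighbors in $V_1$. Its weight is at most
$$c^*+c(V_{1/2}\cap D)/2.$$

If $\kappa=\infty$, the choice $D=\varnothing$ gives weight $c^*$. If $\kappa<10^4$, deleting all nodes gives weight at most $2c^*$, which suffices. Otherwise, let $L:=\lfloor\kappa/760\rfloor$. Then $13\le L\le|N|$, and Corollary 4.1 applies to every $r$. Each pair lies in at most five of the sets $D_r$, so some $r$ gives $c(V_{1/2}\cap D)\le5c(V_{1/2})/L$. The resulting cover has weight at most
$$(1+5/L)\,c^*\le(1+10^4/\kappa)\,c^*.$$
Both scheduling objectives differ from the variable cost by nonnegative constants. □

Corollary 3.1 and Theorem 4.2 prove (1). Together with Proposition 3.1, they also show that $\sup\{\gamma(P):\kappa(P)\ge k\}=1+\Theta(1/k)$.

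## 5. Orders with a large gap.

We first show that Theorem 4.2 has no analogue in dimension three. As in earlier gap constructions [8, 23], the instances come from expanders.

**Proposition 5.1.** *For all $k$ and $\varepsilon>0$, there is an order $P$ with $\gamma(P)\ge2-\varepsilon$ whose comparability graph has no cycle of length at most $k$. Every suborder of $P$ on at most $k$ jobs has dimension at most three.*

**Proof.** Lubotzky et al. [18] constructed, for arbitrarily large $\Delta$, connected $\Delta$-regular bipartite graphs of arbitrarily large girth whose eigenvalues other than $\pm\Delta$ have absolute value at most $2\sqrt{\Delta-1}$. Take such a graph with $n$ vertices on each side. By the expander mixing lemma, sets $X,X'$ on opposite sides with no edge between them satisfy $|X||X'|\le\eta^2n^2$, where $\eta:=2/\sqrt\Delta$.

Orient all edges from one side to the other. Let $(p_j,w_j)=(1,0)$ for minimal jobs and $(0,1)$ for maximal jobs. The center has value $n(n+\Delta)/2$. In any schedule, let $X'$ be the set of maximal jobs completed by time $(1-\eta)n$. At least $\eta n$ minimal jobs are then unfinished, and none of them precedes a job of $X'$. Hence $|X'|\le\eta n$ and $\mathrm{OPT}\ge(1-\eta)^2n^2$. Choosing first $\Delta$ and then the girth large enough gives the gap.

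The last claim holds because orders whose cover graph is a forest have dimension at most three (Trotter and Moore [27]). □

To determine which excluded suborders prevent such gaps, we combine Sidney's decomposition [25] with the following result.

**Theorem 5.1** (Scott et al. [24]). *For every forest $U$ and every $\tau\in(0,1]$, there is $\varepsilon>0$ with the following property. If a bipartite graph with sides $V,V'$ has no induced copy of $U$ and at most $(1-\tau)|V||V'|$ edges, then it has a stable set that contains at least $\varepsilon|V|$ vertices of $V$ and at least $\varepsilon|V'|$ vertices of $V'$.*

**Theorem 5.2.** *Let $F$ be a finite order with at least three elements. The supremum of $\gamma(P)$ over all $P$ with no suborder isomorphic to $F$ is less than 2 if and only if the comparability graph of $F$ is a forest.*

**Proof.** If this graph contains a cycle, apply Proposition 5.1 with $k=|F|$.

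Suppose that it is a forest. Then $F$ has no chain of three elements. Call its minimal elements *lower* and the others *upper*. Take two copies of the forest, and use new vertices to connect them into a tree that contains their disjoint union as an induced subgraph. Choose the connections so that the lower elements of each copy lie in one color class, and these classes are opposite for the two copies. Attach a new leaf to every vertex, and call the resulting tree $U$. No two vertices of $U$ have the same neighborhood.

Let $P$ have no suborder isomorphic to $F$. By continuity and scaling, we may assume that all $p_j$ and $w_j$ are positive integers. Form a bipartite graph with $p_a$ *rows* for each job $a$ and $w_b$ *columns* for each job $b$. Join a row of $a$ to a column of $b$ if $a\preceq b$. The number of edges is the fixed cost.

We claim that this graph has no induced copy of $U$. Such a copy would use at most one row and at most one column of each job. For one of the two copies of $F$, the lower elements would be rows and the upper elements would be columns. Identify these vertices with their jobs, and let $v^*$ denote the job of the leaf attached to $v$. Then:

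- Distinct lower elements with $a'\preceq a$ would give $a'\preceq a^*$.
- Distinct upper elements with $b\preceq b'$ would give $b^*\preceq b'$.
- An upper element $b$ and a lower element $a$ with $b\preceq a$ would give $b^*\preceq a^*$.

Each of these relations is an edge that $U$ does not have. So the jobs are distinct and induce $F$, which proves the claim.

Correa and Schulz [10, Theorem 3.1] showed that [CH-LP] has an optimal solution that processes the blocks of a Sidney decomposition in order. It is therefore enough to bound OPT/LP for a single block. For a single block $N$, their Lemma 3.2 gives $\mathrm{LP}\ge w(N)p(N)/2$. Every schedule costs at most $w(N)p(N)$.

If the fixed cost exceeds $\frac23w(N)p(N)$, then $\mathrm{OPT}/\mathrm{LP}\le3/2$. Otherwise, apply Theorem 5.1 with $\tau=1/3$. It yields sets of jobs $X,X'$ with $p(X)\ge\varepsilon p(N)$ and $w(X')\ge\varepsilon w(N)$, such that no $a\in X$ and $b\in X'$ satisfy $a\preceq b$. Schedule $X'$ and its predecessors first. All jobs of $X'$ then finish by time $(1-\varepsilon)p(N)$, and so
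$$\mathrm{OPT}\le(1-\varepsilon^2)\,w(N)p(N)\le2(1-\varepsilon^2)\,\mathrm{LP}.$$
Since $\varepsilon$ depends only on $F$, the theorem follows. □

When the comparability graph of $F$ is a forest, solving [CH-LP] thus estimates OPT within a constant factor below 2 on all orders that exclude $F$. We do not claim that a corresponding schedule can be found in polynomial time.
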